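\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}

\title{Small-time global exact controllability of a nonlinear spatial flexible manipulator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A manipulator with turning and raising joints and one nonuniform Euler--Bernoulli link is considered. The link is undamped and linearly elastic, bends in two planes, and carries a point mass or a slender payload. Gravity, centrifugal and Coriolis forces are retained. We prove that any two states of class $H^4\times H^2$ satisfying the boundary conditions can be joined exactly, in any prescribed time, by square integrable joint torques. Moreover, the joint angles can be kept arbitrarily close to any continuous path between their end values that passes through a regular horizontal position. At least one of the two horizontal positions is always regular. Velocities and deflections during the transfer may be large. The effect is both nonlinear and spatial: within a bounded range of angles, raising a sagging beam from one equilibrium to another takes a positive minimal time in the linearized model, and also in the nonlinear model with the turning joint locked.
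\end{abstract}

\section{Introduction}

A flexible manipulator should reach a prescribed position at a prescribed time and leave no vibration behind. The mathematical theory of this problem deals mostly with linear or planar models. Exact controllability of a linear beam with a tip body goes back to Littman and Markus~\cite{LM}. Planar rotating beams were studied by Leugering~\cite{Leu} and by Krabs~\cite{Krabs}, who started from a nonlinear model; see also~\cite{KS}. Recently, approximate controllability in any time was proved for a linear nonuniform beam with a tip mass and a moving base~\cite{CBN}.

Zuyev~\cite{Zu} considered a spatial manipulator with turning and raising joints under gravity (see also~\cite{ZuBook}). Its linearization at an equilibrium splits into two independent systems, and a feedback giving Lyapunov stability was constructed for each. The linearization can be far from controllable. For a vertical beam mounted on the turning axis, one bending plane receives no input at all.

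Our aim is to solve the motion planning problem for the nonlinear equations of this manipulator, with a point or slender payload. Theorem~\ref{main} states that any two sufficiently regular states can be joined exactly in any time. It needs no smallness of the data, no relation between the two bending stiffnesses, and no genericity of the parameters. The joint angles can be confined to a range that does not depend on the time allowed, provided this range contains a suitable horizontal position. By Theorem~\ref{planar} and the remark after its proof, neither the planar nonlinear model nor the linearized spatial model has this last property. We know of no earlier small-time global exact controllability result for a nonlinear distributed model of a flexible manipulator.

Related nonlinear results include the stabilization of a rotating body-beam~\cite{CA}, local exact controllability of a beam with bilinear control~\cite{Beau}, and small-time approximate controllability of bilinear wave equations~\cite{Poz,BPP}. The general scheme of our proof, approximate control by short strong inputs followed by a local exact correction, is well known; see~\cite{Coron,BP}. We also borrow the idea that vibrating a controlled coordinate produces a cone of averaged forces, developed for finite dimensional systems in~\cite{BW}. The local step uses a moment problem and the implicit function theorem, as in~\cite{BL}.

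The difficulty here is that the averaged centrifugal forces are repulsive and cannot be reversed. We overcome it by letting each bending plane act on the other. First, the vertical deflection is used to stop the horizontal oscillations, whatever this does to the vertical ones. Then the horizontal deflection makes short excursions from rest to rest, in the spirit of Coron's return method~\cite{Coron}. Each excursion gives the vertical motion an impulse of either sign.

\section{Equations of Motion}

Let $\theta$ and $\varphi$ be the turning and raising angles ($\varphi_T$ and $\varphi_R$ in~\cite{Zu}), and put $q=(\theta,\varphi)$, $a=\dot\theta$, $b=\dot\varphi$. The point $x\in[0,l]$ of the beam has the position
$$-R\mathbf h+x\mathbf i_1+y(x,t)\mathbf i_2+z(x,t)\mathbf i_3 ,$$
where $R\ge0$ is the platform radius, $\mathbf i_1=\mathbf h\cos\varphi+\mathbf k\sin\varphi$, and $\mathbf i_3=-\mathbf h\sin\varphi+\mathbf k\cos\varphi$. The unit vector $\mathbf k$ is vertical. The horizontal unit vectors $\mathbf h$, $\mathbf i_2$ satisfy $d\mathbf h/dt=-a\mathbf i_2$, $d\mathbf i_2/dt=a\mathbf h$. Hence the velocity has the components
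\begin{equation}\label{vel}
\begin{gathered}
v_1=ay\cos\varphi-bz,\qquad v_2=\dot y-a(x\cos\varphi-z\sin\varphi-R),\\
v_3=\dot z+bx-ay\sin\varphi .
\end{gathered}
\end{equation}

The density $\rho$ and the stiffnesses $c_y,c_z$ are positive functions of class $C^4[0,l]$. The payload is a thin rigid rod of mass $m\ge0$, centered at the tip and tangent to the beam. In the notation of~\cite{Zu}, this means $J_1=0$ and $J_2=J_3=J\ge0$. A point mass corresponds to $J=0$.

Let $H$, with norm $|\cdot|$, be the completion of $H^2(0,l)$ for the inner product
$$\langle f,h\rangle=\int_0^l\rho fh\,dx+mf(l)h(l)+Jf'(l)h'(l).$$
We regard $x$ and the constant function $\mathbf 1$ as elements of $H$. The space $V=\{\eta\in H^2(0,l):\eta(0)=\eta'(0)=0\}$ is densely and compactly embedded in $H$. The forms $\int c_z\eta''^2dx$ and $\int c_y\eta''^2dx$ on $V$ define positive self-adjoint operators $K_1$ and $K_2$ in $H$. If $m,J>0$, then $D(K_i)=V\cap H^4(0,l)$. Otherwise the natural conditions at $x=l$ are added.

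The Lagrangian is
\begin{align*}
L={}&\tfrac12I_T(\varphi)a^2+\tfrac12I_Rb^2+\tfrac12\sum_{i=1}^3|v_i|^2-\tfrac12\int_0^l(c_zy''^2+c_yz''^2)\,dx\\
&-g\langle\mathbf 1,x\sin\varphi+z\cos\varphi\rangle-m_0gd\sin\varphi ,
\end{align*}
where the smooth function $I_T>0$ and the constants $I_R,m_0,d$ describe the platform and the hub. Lagrange's equations are
\begin{equation}\label{sys}
\begin{aligned}
\dot v_2+K_1y&=a(v_1\cos\varphi-v_3\sin\varphi),\\
\dot v_3+K_2z&=av_2\sin\varphi-bv_1-g\cos\varphi,
\end{aligned}
\end{equation}
\begin{equation}\label{torque}
M_T=\frac{d}{dt}\frac{\partial L}{\partial a},\qquad M_R=\frac{d}{dt}\frac{\partial L}{\partial b}-\frac{\partial L}{\partial\varphi}.
\end{equation}
They are invariant under time reversal. For each angle $\varphi_e$ there is an equilibrium $y=0$, $z=z_e=-g\cos\varphi_e\,K_2^{-1}\mathbf 1$. Linearizing~\eqref{sys} there gives
\begin{equation}\label{lin}
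\ddot y+K_1y=(x\cos\varphi_e-z_e\sin\varphi_e-R)\ddot\theta,\qquad
\ddot{\tilde z}+K_2\tilde z=g\tilde\varphi\sin\varphi_e-x\ddot{\tilde\varphi},
\end{equation}
which is system (1)--(7) of~\cite{Zu} for our payload. As in that paper, we take the joint accelerations as controls and recover the torques from~\eqref{torque}.

The state $\xi=(q,\dot q,y,\dot y,z,\dot z)$ will be considered in the spaces
$$X=\mathbb R^4\times(V\times H)^2,\qquad D=\mathbb R^4\times D(K_1)\times V\times D(K_2)\times V .$$
All equilibria belong to $D$. For a given $q\in H^2(0,T;\mathbb R^2)$, system~\eqref{vel}, \eqref{sys} is a linear equation for $u=(y,z)$:
\begin{equation}\label{second}
\ddot u+\operatorname{diag}(K_1,K_2)u=C_1(t)\dot u+C_0(t)u+f_1(t)x+f_0(t)\mathbf 1 .
\end{equation}
The entries of the $2\times2$ matrices $C_i$ and of the vectors $f_i$ belong to $L_2(0,T)$. Hence there is a unique mild solution in $C([0,T];X)$, and it depends continuously on the initial deflections and velocities.

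Let $K$ be $K_1$ or $K_2$, and let $S(t)$ be the group of the equation $\ddot\eta+K\eta=0$. We use the following standard fact (cf.~\cite[Sect.~4.2]{Pazy}):
\begin{equation}\label{reg}
\int_0^tS(t-t')(0,h(t'))\,dt'\in C([0,T];D(K)\times V)
\end{equation}
if $h\in L_1(0,T;V)$ or $h\in W^{1,1}(0,T;H)$, with the corresponding norm estimates. The terms with $C_0,C_1$ in~\eqref{second} are bounded perturbations in the norm of $D$. Therefore, if $q$ is smooth and $\xi(0)\in D$, then $\xi\in C([0,T];D)\cap C^1([0,T];X)$ and the torques are continuous.

\section{Main Results}

We call $\varphi_*\in\pi\mathbb Z$ a \emph{regular horizontal position} if $x\cos\varphi_*-R$ is not orthogonal to any eigenvector of $K_1$ or $K_2$. By Lemma~\ref{spec} below, $\varphi_*=\pi$ is always regular. The position $\varphi_*=0$ is regular unless $R$ belongs to a certain sequence of positive numbers tending to zero.

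\begin{theorem}\label{main}
For any $T>0$ and $\xi^0,\xi^1\in D$, there is a joint motion $q\in H^2(0,T;\mathbb R^2)$ that steers system~\eqref{vel}, \eqref{sys} from $\xi(0)=\xi^0$ to $\xi(T)=\xi^1$. The torques~\eqref{torque} belong to $L_2(0,T)$.

Moreover, let $\bar q=(\bar\theta,\bar\varphi)\in C([0,T];\mathbb R^2)$ join $q^0$ to $q^1$, and let $\bar\varphi(t_*)$ be a regular horizontal position for some $t_*\in(0,T)$. Then, for every $\varepsilon>0$, the motion can be chosen so that $\max|q-\bar q|<\varepsilon$.
\end{theorem}

\begin{corollary}
For any $T>0$ and $\xi^0\in X$, the set of states reachable from $\xi^0$ in time $T$ by motions $q\in H^2(0,T;\mathbb R^2)$ is dense in $X$.
\end{corollary}

\begin{theorem}\label{planar}
Let $\xi^0,\xi^1\in X$ satisfy $z^0\ne0$ and $(\varphi^0,z^0)\neq(\varphi^1,z^1)$. There is $c>0$ such that every motion from $\xi^0$ to $\xi^1$ in time $T$ with $\dot\theta\equiv0$ satisfies
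\begin{equation}\label{limit}
T^2\Bigl(1+\max_{[0,T]}|\varphi|\Bigr)\ge c .
\end{equation}
\end{theorem}

For example, let $g>0$ and let the beam be raised from rest at a regular horizontal position to another equilibrium, within a fixed bounded open range of angles. With the turning joint locked, this takes a positive minimal time, however large the torque. If the turning joint may move by an arbitrarily small angle, it can be done in any time.

\subsection{Spectral properties and planar motions}

Let $K$ be $K_1$ or $K_2$. Denote its eigenvalues by $\lambda_n^2$, where $0<\lambda_1\le\lambda_2\le\dots$, and its orthonormal eigenvectors by $e_n$. Write $f_n=\langle f,e_n\rangle$.

\begin{lemma}\label{spec}
We have $\lambda_n\asymp n^2$ and $|\lambda_j-\lambda_k|\ge c_0|j^2-k^2|$ with $c_0>0$. Moreover, $x_n\mathbf 1_n>0$ for all $n$, $|x_n|\asymp n^{-2}$, and $|\mathbf 1_n|\asymp n^{-1}$.
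\end{lemma}

\begin{proof}
Let $c$ be the relevant stiffness. An eigenfunction $e$ and its bending moment $M=ce''$ satisfy
$$M''=\lambda^2\rho e,\quad e(0)=e'(0)=0,\quad -M'(l)=m\lambda^2e(l),\quad M(l)=J\lambda^2e'(l).$$
Integration by parts gives
\begin{equation}\label{coef}
\lambda^2\langle x,e\rangle=M(0),\qquad\lambda^2\langle\mathbf 1,e\rangle=-M'(0).
\end{equation}
The vector $(e,e',M,M')$ solves a linear system with nonnegative coefficients (cf.~\cite{LN}). If $M(0)$ and $M'(0)$ were nonnegative and not both zero, then $e(l)>0$ and $M'(l)>0$, which contradicts the boundary condition. Thus $M(0)M'(0)<0$ for every eigenfunction. This proves that the eigenvalues are simple and that $x_n\mathbf 1_n>0$.

Put $k=\sqrt\lambda$, $\vartheta(x)=\int_0^x(\rho/c)^{1/4}dx'$, and $\ell=\vartheta(l)$. We apply Birkhoff's theorem~\cite[\S4]{Nai} after the Liouville transformation. For large $\operatorname{Re}k$ and $|\operatorname{Im}k|\le1$, it gives a fundamental system, analytic in $k$, whose derivatives of order $j=0,\dots,3$ are
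$$(\omega k\vartheta')^j\,w_0(x)\,e^{\omega k\vartheta}\,(1+O(1/k)),\qquad\omega^4=1 .$$
Here $w_0>0$ does not depend on $k$ and $\omega$. Write the leading part of a solution as
$$w_0\bigl(A_1\cos k\vartheta+A_2\sin k\vartheta+A_3e^{-k\vartheta}+A_4e^{-k(\ell-\vartheta)}\bigr).$$
Up to errors $O(\max|A_i|/k)$, the conditions at $x=0$ give $A_2=A_3=-A_1$. The conditions at $x=l$ then become
$$A_4=\pm A_1(\cos k\ell-\sin k\ell),\qquad A_4=\pm A_1(\cos k\ell+\sin k\ell)$$
if $m,J$ are both positive or both zero. If exactly one of them is zero, they become one of these two relations taken with both signs. In every case the normalized characteristic determinant is $\cos(k\ell+\mathrm{const})+O(1/k)$.

By Rouch\'e's theorem and self-adjointness, $\sqrt{\lambda_n}=\pi n/\ell+\mathrm{const}+O(1/n)$. Together with simplicity, this proves the claims on $\lambda_n$. Take $A_1=1$. The boundary conditions show that the tip terms in $|e|^2$ tend to zero, so $|e|\asymp1$. Also $|M(0)|\asymp k^2$ and $|M'(0)|\asymp k^3$. It remains to use~\eqref{coef}.
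\end{proof}

If $\cos\varphi_*=-1$, the substitution $\varphi\to\varphi_*+\varphi$, $\theta\to-\theta$ only changes the signs of $R$ and $g$ in~\eqref{vel}, \eqref{sys}. The equations do not contain $\theta$ itself. So, in proving Theorem~\ref{main}, we allow $R,g\in\mathbb R$ and assume that $\bar q(t_*)=0$, with $\varphi_*=0$ regular.

We say that $f\in H$ has \emph{order} $r$ if $|f_n|\asymp n^{-r}$ for all $n\ge1$. For both operators, $x$ has order $2$, and $\psi=x-R$ has order $\sigma$, where
$$\sigma=1\ \text{ if }R\ne0,\qquad\sigma=2\ \text{ if }R=0 .$$
Let $E^r$ be the space of pairs $U=(\eta,v)$ with the norm
$$\|U\|_r^2=\sum_n\lambda_n^r\,|\eta_n+iv_n/\lambda_n|^2 .$$
Thus $E^2=V\times H$ and $E^4=D(K)\times V$. The group $S(t)$ multiplies the complex coordinate $\eta_n+iv_n/\lambda_n$ by $e^{-i\lambda_nt}$, so it is isometric on each $E^r$. Subscripts $1$ and $2$ on $E$ and $S$ refer to $K_1$ and $K_2$. For a scalar function $h$, put $\Gamma_fh(t)=\int_0^tS(t-t')(f,0)h(t')\,dt'$. Its complex coordinates are
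\begin{equation}\label{Gamma}
f_ne^{-i\lambda_nt}\int_0^te^{i\lambda_nt'}h(t')\,dt' .
\end{equation}

\begin{lemma}\label{moment}
Let $f$ have order $r\in\{1,2\}$, and let $T>0$.
\begin{enumerate}
\item[(i)] The map $\Gamma_f:L_2(0,T)\to C([0,T];E^r)$ is bounded.
\item[(ii)] There is a bounded linear map $G:E^r\to L_2(0,T)$ such that $(\Gamma_fG\zeta)(T)=\zeta$ and $\int_0^TG\zeta\,dt=0$. It maps $E^{r+2}$ into $H^1_0(0,T)$.
\item[(iii)] The vectors $S(-t)(0,f)$, with $t$ in any nonempty open interval, span a dense subspace of $E^2$, and hence of $E^1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\lambda_0=0$ and $\lambda_{-n}=-\lambda_n$. These numbers are distinct and their gaps tend to infinity. By Haraux's form of Ingham's theorem~\cite{Har},
$$\int_I\Bigl|\sum_{k\in\mathbb Z}c_ke^{-i\lambda_kt}\Bigr|^2dt\asymp\sum|c_k|^2$$
on every bounded interval $I$ of positive length. The upper bound gives (i) by duality. A vector of $E^2$ orthogonal to all the vectors in (iii) produces a series of this form that vanishes on an interval. Since $f_n\ne0$, the lower bound shows that this vector is zero.

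By~\eqref{Gamma}, claim (ii) is the moment problem $\int_0^Te^{i\lambda_jt}h\,dt=d_j$, with $d_0=0$ and $d_{-j}=\bar d_j$. Here $d\in\ell^2$ if $\zeta\in E^r$, and $(\lambda_jd_j)\in\ell^2$ if $\zeta\in E^{r+2}$. As in~\cite{EZ}, fix a nonzero cutoff $0\le\Theta\in C_0^\infty(0,T)$ and seek $h=\Theta\sum c_ke^{-i\lambda_kt}$. The matrix $\Lambda_{jk}=\int\Theta e^{i(\lambda_j-\lambda_k)t}dt$ is bounded and coercive on $\ell^2$. So $c=\Lambda^{-1}d$ defines $G$, and $h$ is real by uniqueness.

The diagonal of $\Lambda$ is constant. The other entries are $O((|j|+|k|)^{-N})$ for every $N$, by Lemma~\ref{spec}. Hence $\Lambda_{00}c-d$ is rapidly decreasing. Thus $(\lambda_jd_j)\in\ell^2$ implies $(\lambda_jc_j)\in\ell^2$, and then $h\in H_0^1(0,T)$.
\end{proof}

Put $Y=(y,v_2)$, $Z=(z,v_3)$, and $Z_*=(-gK_2^{-1}\mathbf 1,0)$. Both planar motions of the manipulator obey an equation of the form
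\begin{equation}\label{plane}
\dot\eta=v+f\dot\chi,\qquad\dot v=-K\eta+\dot\chi^2\eta-\gamma\cos\chi .
\end{equation}
If $\varphi\equiv0$, then $Y$ satisfies~\eqref{plane} with $(K,f,\gamma,\chi)=(K_1,\psi,0,\theta)$, while $Z-Z_*$ evolves freely under $S_2$. If $\theta\equiv0$, then $Z$ satisfies~\eqref{plane} with $(K_2,-x,g,\varphi)$, while $Y$ evolves freely under $S_1$. This decoupling is exact, whatever the size of the free component.

\begin{lemma}\label{local}
Let $f$ have order $r\in\{1,2\}$, and put $U_*=(-\gamma K^{-1}\mathbf 1,0)$. For any $T,\varepsilon>0$ there is $\delta>0$ with the following property. Every $U^0\in E^4$ with $\|U^0-U_*\|_r<\delta$ is steered by~\eqref{plane} to $U_*$ in time $T$ by some $\chi\in H_0^2(0,T)$ with $\max|\chi|<\varepsilon$. Along this motion, $\langle v,f\rangle\in H^1(0,T)$.
\end{lemma}

Smallness is required only in $E^r$, not in $E^4$. We call such a motion a \emph{correction}.

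\begin{proof}
For $\zeta\in E^r$, let $\dot\chi=G\zeta$ and $\chi(0)=0$, so that $\chi(T)=0$. Equation~\eqref{plane} is affine in $U=(\eta,v)$ with an integrable coefficient. By Lemma~\ref{moment}(i), it has a unique solution in $C([0,T];E^r)$, which depends smoothly on $(U^0,\zeta)\in E^r\times E^r$. We have
\begin{equation}\label{end}
U(T)-U_*=S(T)(U^0-U_*)+\zeta+N(U^0,\zeta),
\end{equation}
$$N=\int_0^TS(T-t)\bigl(0,\ \dot\chi^2\eta+\gamma(1-\cos\chi)\bigr)\,dt .$$
Since $\|(0,\eta)\|_{r+2}\le\|U\|_r$, and~\eqref{reg} applies to the second term, $N$ is a smooth map from $E^r\times E^r$ to $E^{r+2}$. It is $O(\|\zeta\|_r^2)$ near $(U_*,0)$. The implicit function theorem gives a small $\zeta\in E^r$ with $U(T)=U_*$. If $U^0\in E^4$, then~\eqref{end} shows that $\zeta\in E^{r+2}$. Hence $\chi\in H_0^2(0,T)$.

For the last claim, by~\eqref{plane} it suffices to bound the partial sums of $\sum\lambda_n^2f_n\eta_n$ in $L_2(0,T)$. We have $\ddot\eta+K\eta=f\ddot\chi+\dot\chi^2\eta-\gamma\cos\chi$, and $\eta\in C([0,T];V)$. By~\eqref{reg}, the part of $\eta$ produced by $U^0$ and by the last two terms is continuous in $D(K)$, so its contribution is bounded.

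The remaining contribution is obtained from $\ddot\chi$ by the transfer function $\sum\lambda_n^2f_n^2/(p^2+\lambda_n^2)$. Since $\lambda_nf_n^2\le C$, its partial sums on the line $p=1+i\omega$ are bounded by
$$C\sum_n\bigl(1+\bigl||\omega|-\lambda_n\bigr|\bigr)^{-1}.$$
This is bounded uniformly in $\omega$, because $|\lambda_j-\lambda_k|\ge c_0(j-k)^2$. Plancherel's theorem completes the proof.
\end{proof}

\subsection{Vibrating joints}

In this subsection the initial state has $q=\dot q=0$ and arbitrary finite energy: $(Y^0,Z^0)\in E_1^2\times E_2^2$. Given $\theta_0\in C_0^\infty(0,\tau)$ and $\alpha,\beta\in L_2(0,\tau)$, put $a_0=\dot\theta_0$ and consider the averaged system
\begin{equation}\label{avg}
\begin{aligned}
\ddot y+K_1y&=\psi\dot a_0+(a_0^2+\alpha^2)y+\alpha\beta z,\\
\ddot z+K_2z&=\alpha\beta y+\beta^2z-g .
\end{aligned}
\end{equation}
For this system, $Y=(y,\dot y-a_0\psi)$ and $Z=(z,\dot z)$.

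\begin{lemma}\label{average}
There is a sequence of joint motions in $C_0^\infty(0,\tau)$, converging uniformly to $(\theta_0,0)$, for which the final states $(Y,Z)(\tau)$ of~\eqref{vel}, \eqref{sys} converge in $E_1^\sigma\times E_2^2$ to the final state of~\eqref{avg}.
\end{lemma}

\begin{proof}
The solution of~\eqref{avg} depends continuously on $\alpha,\beta\in L_2$, so we may assume that $\alpha,\beta\in C_0^\infty(0,\tau)$. Put
$$\theta=\theta_0+\sqrt2\,\nu^{-1}\alpha\sin\nu t,\qquad\varphi=-\sqrt2\,\nu^{-1}\beta\sin\nu t .$$
An interval $[N,2N]$ contains $O(\sqrt N)$ frequencies of $K_1$ and $K_2$. So we can let $\nu\to\infty$ while keeping a distance at least $c\sqrt\nu$ from all of them. Summing separately over $\lambda_n\le\nu/2$, $\nu/2<\lambda_n<2\nu$, and $\lambda_n\ge2\nu$, we get from Lemma~\ref{spec}
$$\sum_n|\lambda_n-\nu|^{-2}=O(1/\nu),\qquad\sum_n\lambda_n|\lambda_n-\nu|^{-2}=O(1).$$

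Integration by parts bounds the integral in~\eqref{Gamma} by $C/|\lambda_n-\nu|$ for $h=a-a_0$ and $h=b$, and by $C/\lambda_n$ for $h=a_0$. Therefore, uniformly on $[0,\tau]$,
\begin{equation}\label{inputs}
\begin{gathered}
\|\Gamma_\psi a\|_2\le C,\qquad\|\Gamma_\psi(a-a_0)\|_\sigma\to0,\\
\|\Gamma_xb\|_2\to0,\qquad\|\Gamma_x(a(\cos\varphi-1))\|_2\to0 .
\end{gathered}
\end{equation}
The last relation follows from Lemma~\ref{moment}(i).

Since $a,b$ are bounded and $\varphi=O(1/\nu)$, system~\eqref{vel}, \eqref{sys} has the form
\begin{align*}
\dot y&=v_2+a\psi+a(\cos\varphi-1)x+\cdots,&\dot v_2&=-K_1y+a^2y-abz+\cdots,\\
\dot z&=v_3-bx+\cdots,&\dot v_3&=-K_2z-aby+b^2z-g+\cdots.
\end{align*}
The omitted terms have norm at most $C\nu^{-1}(1+\|Y\|_2+\|Z\|_2)$ in $E_1^2\times E_2^2$. Here we use that $K_1$ and $K_2$ have the same form domain $V$. By~\eqref{inputs} and Gronwall's inequality, $(Y,Z)$ is bounded in $E_1^2\times E_2^2$ uniformly in $\nu$. So the omitted terms tend to zero.

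The coefficients $a^2,-ab,b^2$ differ from $a_0^2+\alpha^2,\alpha\beta,\beta^2$ by $O(1/\nu)$ and by fixed smooth functions times $\cos\nu t$ or $\cos2\nu t$. The terms containing these coefficients define uniformly bounded operators on $E_1^\sigma\times E_2^2$. Subtract the Duhamel formulas of the two systems. The differences of the coefficients, applied to the fixed solution of~\eqref{avg}, contribute $o(1)$ uniformly in $t$ by the Riemann--Lebesgue lemma. Now~\eqref{inputs} and Gronwall's inequality in $E_1^\sigma\times E_2^2$ give the claim.
\end{proof}

An \emph{$\varepsilon$-maneuver} is a joint motion $q\in C_0^\infty((0,\tau);\mathbb R^2)$ with $\tau<\varepsilon$ and $\max|q|<\varepsilon$. We denote the state after a maneuver by $(Y^+,Z^+)$. The next lemma produces a horizontal impulse and asserts nothing about $Z^+$.

\begin{lemma}\label{ykick}
For any $(Y^0,Z^0)$, $\kappa\in\mathbb R$, and $\varepsilon>0$, there is an $\varepsilon$-maneuver with
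$$\|Y^+-Y^0-(0,\kappa x)\|_\sigma<\varepsilon .$$
\end{lemma}

\begin{proof}
We construct two operations. Each can be applied to any state, in arbitrarily short time, with arbitrarily small errors for $Y$ in $E_1^\sigma$ and for $z$ in $H$.

\emph{Operation I: $(Y,z)\mapsto(Y+(0,\kappa'z),\,z)$, for any $\kappa'\in\mathbb R$.} In~\eqref{avg}, take $a_0=0$, $\alpha=\alpha_0/\sqrt\tau$, and $\beta=\beta_0/\sqrt\tau$, with constants $\alpha_0,\beta_0$. Use the time $s=t/\tau$ and let $\tau\to0$. The free groups tend strongly to the identity, so the final state converges in the energy norm to
$$Y+(0,\alpha_0^2y+\alpha_0\beta_0z),\qquad Z+(0,\alpha_0\beta_0y+\beta_0^2z).$$
Choose $\alpha_0$ small and $\beta_0=\kappa'/\alpha_0$, then choose $\tau$ small, and apply Lemma~\ref{average}.

\emph{Operation II: $(Y,z)\mapsto(Y,\,Az+Bx)$, with fixed numbers $A$ and $B>0$.} Fix a nonzero $\Phi\in C_0^\infty(0,1)$ with $-\varepsilon<\Phi\le0$. Take $\theta\equiv0$ and $\varphi=\Phi(t/\tau)$. Then $Y$ evolves freely, and
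$$z_{ss}+\tau^2K_2z=\Phi'^2z-x\Phi''-\tau^2g\cos\Phi,\qquad z_s(0)=\tau\dot z(0).$$
The operators $\cos(\tau s\sqrt{K_2})$ and $\sin(\tau s\sqrt{K_2})/(\tau\sqrt{K_2})$ are contractions on $H$ for $0\le s\le1$. They converge strongly to $1$ and $s$, uniformly in $s$. By Duhamel's formula, $z\to A(s)z(0)+B(s)x$ in $C([0,1];H)$, where
$$A''=\Phi'^2A,\qquad B''=\Phi'^2B-\Phi'',$$
$A(0)=1$, and $A'(0)=B(0)=B'(0)=0$. The function $P=B+\Phi$ has zero initial data and satisfies $P''=\Phi'^2P-\Phi'^2\Phi$. The last term is nonnegative and not identically zero. Hence $B(1)=P(1)>0$. Put $A=A(1)$ and $B=B(1)$.

Now apply Operation I with $\kappa'=-A\kappa/B$, then Operation II, then Operation I with $\kappa'=\kappa/B$. Each is designed for the state actually produced by the previous one. Up to an arbitrarily small error, the velocity component of $Y$ increases by
$$-\frac{A\kappa}{B}z^0+\frac\kappa B(Az^0+Bx)=\kappa x ,$$
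and its first component is unchanged.
\end{proof}

The next lemma is the main step. It produces a vertical impulse and leaves the horizontal motion almost at rest.

\begin{lemma}\label{zkick}
Let $Y^0=0$. For any $Z^0$, $\kappa\in\mathbb R$, and $\varepsilon>0$, there is an $\varepsilon$-maneuver with
$$\|Y^+\|_\sigma<\varepsilon,\qquad\|Z^+-Z^0-(0,\kappa\psi)\|_2<\varepsilon .$$
\end{lemma}

\begin{proof}
By Lemma~\ref{average}, it suffices to consider~\eqref{avg}. Fix $F\in C_0^\infty(0,1)$ such that $p=F''$ satisfies $\int_0^1(p'^2+p^2)\,ds=1$. Put $h=p''-p$, so that $\int_0^1hp\,ds=-1$. For small $\delta>0$, let $\tau=\delta^3$, $s=t/\tau$, and
$$\theta_0=\delta\,(F''-F)(s),\qquad\alpha=\sqrt{\tau^{-2}-a_0^2},\qquad\beta=-\frac{\kappa h(s)}{\delta\tau\alpha}.$$
Since $a_0=O(\delta/\tau)$, we have $\alpha\asymp1/\tau$ and $\int_0^\tau\beta^2dt=O(\delta)$. With $y=\delta w(s)$, system~\eqref{avg} becomes
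\begin{align}
w_{ss}+(\tau^2K_1-1)w&=h\,(\psi-\kappa\delta z),\qquad w(0)=w_s(0)=0,\label{w}\\
\ddot z+K_2z&=-\kappa\tau^{-1}hw+\beta^2z-g .\label{z}
\end{align}
Below, constants do not depend on $\delta$. Coordinates refer to $K_1$, and $\mu_n=\tau\lambda_n$.

\emph{Uniform bounds.} Let $k_\mu''+(\mu^2-1)k_\mu=0$, $k_\mu(0)=0$, $k_\mu'(0)=1$. Then
\begin{equation}\label{kernel}
(1+\mu)|k_\mu(s)|+|k_\mu'(s)|\le C,\qquad\mu\ge0,\quad0\le s\le1 .
\end{equation}
Equations~\eqref{w} and~\eqref{z} give
$$\max|w|\le C(1+\delta\max\|Z\|_2),\qquad\max\|Z\|_2\le C(1+\max|w|+\delta\max\|Z\|_2).$$
So both maxima are bounded for small $\delta$. In particular, $|z(t)-z^0|\le C\tau$.

Let $p_\mu=k_\mu*h$, where $*$ denotes convolution on $[0,s]$. Then
\begin{equation}\label{split}
w_n=p_{\mu_n}\psi_n-\kappa\delta\,p_{\mu_n}z^0_n-\kappa\delta\,k_{\mu_n}*\bigl(h\,(z_n-z_n^0)\bigr).
\end{equation}
Since $p''+(\mu^2-1)p=h+\mu^2p$, we also have
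\begin{equation}\label{pmu}
p_\mu=p-\mu^2k_\mu*p .
\end{equation}

\emph{The impulse.} The functions $p_\mu$ are uniformly bounded and tend uniformly to $p$ as $\mu\to0$. By~\eqref{split} and dominated convergence, $w\to p\psi$ in $C([0,1];H)$ as $\delta\to0$. Duhamel's formula for~\eqref{z} now gives
$$Z(\tau)\to Z^0+\Bigl(0,\,-\kappa\psi\int_0^1hp\,ds\Bigr)=Z^0+(0,\kappa\psi)\quad\text{in }E_2^2 .$$

\emph{The horizontal remainder.} The modulus of the $n$-th complex coordinate of $Y(\tau)$ is at most $\delta\bigl(|w_n(1)|+|w_n'(1)|/\mu_n\bigr)$. We have
$$|p_\mu(1)|+|p_\mu'(1)|/\mu\le C\min(\mu,1/\mu).$$
For $\mu\ge1$ this follows from~\eqref{kernel}. For $\mu\le1$ it follows from~\eqref{pmu}, since $p(1)=p'(1)=0$.

As $\lambda_n^\sigma\psi_n^2\le C$, the first term of~\eqref{split} contributes to $Y(\tau)$ a vector whose squared $E_1^\sigma$ norm is at most
$$C\delta^2\sum_n\min(\mu_n,1/\mu_n)^2\le C\delta^2\tau^{-1/2}=C\delta^{1/2}.$$
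The second term contributes $O(\delta^2)$ in $E_1^2$, because $z^0\in V$. By~\eqref{kernel} and Minkowski's inequality, the contribution of the third term has $E_1^2$ norm at most
$$C\delta^2\tau^{-1}\max|z-z^0|\le C\delta^2 .$$
Thus $\|Y(\tau)\|_\sigma=O(\delta^{1/4})$, and it remains to take $\delta$ small.
\end{proof}

\subsection{Proof of Theorem~\ref{main} and its corollary}

Let $\xi_*$ be the equilibrium $q=\dot q=0$, $Y=0$, $Z=Z_*$. In Steps 1 and 2 we show that any state in $D$ with $q=\dot q=0$ can be steered to $\xi_*$ in any time $4T_0$, with $\max|q|<\varepsilon/2$. Maneuvers, corrections and free motions all end in $D$ when they start there. So the regularity assumption of Lemma~\ref{local} will always hold.

\emph{Step 1: stopping the horizontal oscillations.} Let $\delta$ be given by Lemma~\ref{local} for the motion with $\varphi\equiv0$ and the time $T_0$. It does not depend on $Z$. By Lemma~\ref{moment}(iii), there are $0<t_1<\dots<t_N<T_0$ and $\kappa_j\in\mathbb R$ such that
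$$\Bigl\|Y^0+\sum_j\kappa_jS_1(-t_j)(0,x)\Bigr\|_\sigma<\delta/2 .$$
At each time $t_j$, start a maneuver from Lemma~\ref{ykick}, designed for the current state and $\kappa=\kappa_j$. Keep $q=0$ at all other times.

The vector $S_1(-t)Y(t)$ is constant between the maneuvers. During the $j$-th maneuver it changes by $\kappa_jS_1(-t_j)(0,x)$, up to an arbitrarily small error, because $S_1$ is isometric and strongly continuous. Choose the maneuvers successively so that they do not overlap, end before $T_0$, and each has error less than $\delta/(2N)$. Then $\|Y(T_0)\|_\sigma<\delta$, and a correction gives $Y(2T_0)=0$.

\emph{Step 2: stopping the vertical oscillations.} Suppose that $Y=0$ and $\kappa\in\mathbb R$. First fix a time $\tau_1$ so short that free evolution over this time changes $Z+(0,\kappa\psi)$ as little as we wish. Then apply Lemma~\ref{zkick} so accurately that a correction of duration $\tau_1$ with $\varphi\equiv0$ returns $Y$ to zero. During this correction $Z-Z_*$ evolves freely. Thus, in arbitrarily short time, we can add $(0,\kappa\psi)$ to $Z$ with an arbitrarily small error in $E_2^2$, and restore $Y=0$ exactly.

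Repeat the argument of Step 1 on $(2T_0,3T_0)$ with this operation and the vector $S_2(-t)(Z(t)-Z_*)$. Lemma~\ref{moment}(iii) applies because $\psi$ has order $\sigma$ for $K_2$. We obtain $Y(3T_0)=0$, with $\|Z(3T_0)-Z_*\|_2$ as small as Lemma~\ref{local} requires for the time $T_0$. A correction with $\theta\equiv0$ gives $Z(4T_0)=Z_*$ and keeps $Y=0$.

\emph{Step 3: arbitrary end states.} A regular horizontal position always exists, so it suffices to treat a given path $\bar q$. Recall that $\bar q(t_*)=0$. Choose $T_0$ so that $I=[t_*-4T_0,t_*+4T_0]$ lies in $(0,T)$ and $|\bar q|<\varepsilon/2$ on $I$. On the two remaining intervals choose a smooth $q$ with $|q-\bar q|<\varepsilon$, with the prescribed values of $q,\dot q$ at $0$ and $T$, and with $q=\dot q=0$ at the ends of $I$.

Solve the equations forward from $\xi^0$ and backward from $\xi^1$. This gives two states in $D$ at the ends of $I$. Steps 1 and 2 steer the first to $\xi_*$ at time $t_*$. By time reversal, they also steer $\xi_*$ to the second. The resulting $q$ belongs to $H^2(0,T;\mathbb R^2)$ and satisfies $\max|q-\bar q|<\varepsilon$.

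\emph{Step 4: the torques.} The functions $\partial L/\partial a$, $\partial L/\partial b$, $\partial L/\partial\varphi$ are continuous on $[0,T]$. The first two are of class $C^1$ on each piece where $q$ is smooth. During a correction with $\varphi\equiv0$,
$$\frac{\partial L}{\partial a}=(I_T+|y|^2)a-\langle v_2,\psi\rangle,\qquad\frac{\partial L}{\partial b}=-a\langle y,z\rangle+\langle v_3,x\rangle .$$
Both are of class $H^1$, by Lemma~\ref{local} and because $Z-Z_*$ is a free motion in $E_2^4$. During a correction with $\theta\equiv0$ and $Y=0$,
$$\frac{\partial L}{\partial a}=0,\qquad\frac{\partial L}{\partial b}=(I_R+|z|^2)b+\langle v_3,x\rangle ,$$
and Lemma~\ref{local} applies again. There are finitely many pieces, so $M_T,M_R\in L_2(0,T)$. \hfill$\square$

\begin{proof}[Proof of the corollary]
Bring the joints smoothly to rest at a regular horizontal position. Lemmas~\ref{ykick} and~\ref{zkick} need only finite energy. If $U^0\in E^2$ in the proof of Lemma~\ref{local}, then~\eqref{end} gives $\zeta\in E^2$. So Steps 1 and 2 still lead to $\xi_*$, with corrections that are only of class $H^1$.

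The map~\eqref{end} is continuous from $E^2\times E^2$ to $E^2$, and each of the finitely many other pieces acts continuously on $E_1^2\times E_2^2$. Replace each $\zeta$ by a nearby element of $E^4$. This gives motions of class $H^2$ that end arbitrarily close to $\xi_*$ in $X$, with $q=\dot q=0$. Follow them by a fixed motion from Theorem~\ref{main} that takes $\xi_*$ to a given point of $D$. Since $D$ is dense in $X$, the claim follows.
\end{proof}

\noindent{\bf Remark.} Some regularity of the end states is necessary in Theorem~\ref{main}. Let $R=0$. Then $f_0=(0,-g\cos\varphi)$ in~\eqref{second}, so~\eqref{reg} applies to this term. The response to $f_1(t)x$ is continuous in $E^4$, by the estimate in Lemma~\ref{moment}(i). Hence $D$ is invariant under all motions $q\in H^2$. In this case $D$ is exactly the set reachable from an equilibrium, in any positive time.

\subsection{Proof of Theorem~\ref{planar}}

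Suppose that there is a sequence of such motions with $T^2(1+\Phi)\to0$, where now $\Phi=\max|\varphi|$. Use the coordinates of $K_2$, and put $w_n=z_n/x_n$ and $W_n=w_n+\varphi$. Then
\begin{equation}\label{W}
\ddot W_n=b^2(W_n-\varphi)+F_n,\qquad F_n=-\lambda_n^2w_n-g(\mathbf 1_n/x_n)\cos\varphi .
\end{equation}

Let $B_n=\max(\Phi,|W_n(0)|,|W_n(T)|)$. On any maximal interval where $W_n>B_n$, we have $\ddot W_n\ge-\max|F_n|$. The same argument applies to $-W_n$. Hence
$$\max|W_n|\le B_n+\tfrac18T^2\max|F_n| .$$
As soon as $\lambda_nT\le2$, this gives
\begin{equation}\label{apriori}
\max|w_n|+\max|F_n|\le C_n(1+\Phi).
\end{equation}

Since $0\ne z^0\in V$ and $x\notin V$, there are $j,k$ such that $\Delta=w_j-w_k$ has $\Delta(0)\ne0$. By~\eqref{W}, $\ddot\Delta=b^2\Delta+F_j-F_k$. Let $h$ solve
$$\ddot h=b^2h,\qquad h(0)=1,\qquad\dot h(T)=0 .$$
It is positive, convex and nonincreasing. Put $Q=-\dot h(0)=\int_0^Tb^2h\,dt$. Green's formula gives
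$$Q\,\Delta(0)=\dot\Delta(T)h(T)-\dot\Delta(0)-\int_0^T(F_j-F_k)h\,dt .$$
By~\eqref{apriori}, $Q\le C(1+T(1+\Phi))$, so $TQ\to0$. Convexity gives $h\ge1-TQ$, and therefore $T\int_0^Tb^2dt\to0$.

It follows that $\max|\varphi-\varphi^0|\to0$. Thus $\varphi^1=\varphi^0$ and $\Phi$ is bounded. For each $n$, \eqref{W} and~\eqref{apriori} now give
$$|W_n(T)-W_n(0)|\le T|\dot W_n(0)|+C_n'\Bigl(T\int_0^Tb^2dt+T^2\Bigr)\to0 .$$
Hence $z^1=z^0$, a contradiction. \hfill$\square$

\medskip
\noindent{\bf Remark.} The bound~\eqref{limit} also holds for the linearized model~\eqref{lin}, with both joints free, whenever $(\varphi^0,z^0)\ne(\varphi^1,z^1)$. Indeed, $W_n=\tilde z_n/x_n+\tilde\varphi$ satisfies $|\ddot W_n+\lambda_n^2W_n|\le C_n|\tilde\varphi|$. If $T^2(1+\Phi)\to0$ along a sequence of motions, then $W_n(T)=W_n(0)$ for all $n$. This means that $z^1-z^0=(\varphi^0-\varphi^1)x$. Since $x\notin V$, both sides vanish.

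\section{Conclusions}

Two joint torques transfer the nonlinear spatial manipulator~\eqref{vel}--\eqref{torque} exactly between any two states of $D$ in any time. This includes the equilibria at which the linearization is not controllable. The joint angles can stay in a fixed bounded range containing a regular horizontal position. This is made possible by the centrifugal coupling of the two bending planes, which disappears both under linearization and in planar motion.

The result concerns a model with linear elasticity and no axial foreshortening. Our controls involve very large joint velocities and may cause large deflections, so they are not proposed as a practical design. We have not treated payloads with a general inertia tensor or paths that avoid the regular horizontal positions. The controls are open loop, and the construction does not by itself give a stabilizing feedback.

\end{document}
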